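\documentclass[showkeys]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\gam}{\hat{\gamma}^{C}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\begin{document}

\title{Tight Bounds on Quantum Exact Learning in Terms of the Splitting Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many quantum membership queries are needed to identify a member of a class $C$ of Boolean functions on $\{0,1\}^n$, as a function of $|C|$ and the splitting parameter $\gam$. Write $k=1/\gam$. At\i c{\i} and Servedio showed that $O(\sqrt{k}\log|C|\log\log|C|)$ queries suffice, and Kothari lowered this to $O(\sqrt{k/\log k}\,\log|C|)$.
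\smallskip

\textbullet\quad We show that $O(\frac{\sqrt{k}}{\log k}\log|C|)$ queries suffice whenever $\log|C|\geq(\log k)^{2+\eta}$ for a fixed $\eta>0$. This saves a factor of $\sqrt{\log k}$ over Kothari's bound, and it is optimal.
\smallskip

\textbullet\quad For smaller classes a second term is necessary. The worst-case complexity is $\Theta(\frac{\sqrt{k}}{\log k}\log|C|+\sqrt{k\log(2|C|/k)})$, except possibly when $\log|C|=(\log k)^{2\pm o(1)}$. In that range our bounds differ by a factor of $O(\log\log k)$.
\smallskip

\textbullet\quad Finally, for $|C|\geq n^{\log n}$ we determine the worst-case complexity up to a constant factor as a function of all three parameters $|C|$, $\gam$ and $n$.
\smallskip

The lower bounds hold for all $k$ above an absolute constant.
\end{abstract}

\keywords{quantum query algorithms, exact learning, oracle identification, adversary bound}
\maketitle

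\section{Introduction}

\subsection{Motivation and Background}

In exact learning from membership queries \cite{ANGLUIN}, a learner has black-box access to an unknown member of a known class $C$ of Boolean functions and has to identify it. The quantum version of this task is also called oracle identification. It includes unstructured search and the Bernstein--Vazirani problem, and one would like to know how well it can be solved for an arbitrary class.

Two lines of work have addressed this question. They differ in which parameters of $C$ they use.

\begin{description}
\item[Bounds in terms of the domain size:]
Ambainis {\em et al.}~\cite{AIKMPY} asked for the worst-case complexity given $|C|$ and the number $N=2^n$ of inputs. Kothari \cite{KOTHARI} determined it up to a constant factor.

\item[Bounds in terms of the splitting parameter:]
In learning theory $N$ is usually too large for such bounds to be useful. Servedio and Gortler \cite{SG} worked instead with $\gam$, the fraction of the remaining candidates that a well-chosen classical query is always guaranteed to rule out. Put $k=1/\gam$. Hunziker {\em et al.}~\cite{HMPPR} conjectured that $O(\sqrt{k}\log|C|)$ quantum queries suffice. The main theorem of At\i c{\i} and Servedio \cite{AS} gives this up to a factor of $\log\log|C|$. Kothari \cite{KOTHARI} then proved the conjecture in the stronger form $O(\sqrt{k/\log k}\,\log|C|)$, which to our knowledge is the best previous bound in these parameters.
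\end{description}

The second line has lacked matching bounds. For example, solving $t\leq k$ independent search problems of size $k$ takes $\Theta(t\sqrt{k})$ queries, while the bound just quoted gives $O(t\sqrt{k\log k})$.

\subsection{Our Results}

Let $Q(C)$ be the bounded-error quantum query complexity of learning $C$, and put
\[
t=\frac{\log|C|}{\log k},\qquad L=\log\frac{2|C|}{k}.
\]
Our main result, Theorem~\ref{thm:main}, is that for every class $C$ and every $0<\eps\leq1$,
\[
Q(C)=O\Big(\sqrt{k}\,\Big(\frac{t}{\eps}+t^{\eps}\sqrt{L}\Big)\Big).
\]
In this notation Kothari's bound is $O(t\sqrt{k\log k})$. With the best $\eps$ our bound is never worse by more than a constant factor, and it is asymptotically smaller whenever $k$ and $t$ both tend to infinity. If $\log|C|\geq(\log k)^{2+\eta}$ for a fixed $\eta>0$, it becomes
\[
Q(C)=O\left(\frac{\log|C|}{\sqrt{\gam}\,\log(1/\gam)}\right).
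\]

We complement this with classes that need $\Omega(\sqrt{k}(t+\sqrt{L}))$ queries, for every sufficiently large $k$ and every size bound. The upper and lower bounds agree up to a constant factor in the range just mentioned, and also when $L=O((\log k/\log\log k)^2)$. Between these two ranges we leave a gap of at most $O(\log\log k)$. The term $\sqrt{kL}$ shows that some assumption on $|C|$ is needed to improve on \cite{KOTHARI}: for $|C|\approx k^2$ Kothari's bound is attained.

Finally, we show that this second term can be large only if the domain is very large. For $|C|\geq n^{\log n}$ this removes the gap. Theorem~\ref{thm:three} states that the worst-case complexity is then
\[
\Theta\left(\min\left\{\frac{\sqrt{k}\,\log|C|}{\log k}+\sqrt{k\log\min\Big\{\frac{2|C|}{k},\ \log\Big(4+\frac{N}{k}\Big)\Big\}},\ \ \sqrt{\frac{N\log|C|}{\log(2N/\log|C|)}}\right\}\right).
\]
The second entry of the outer minimum is Kothari's bound in terms of $N$.

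All of these results concern query complexity only. We obtain our learners by bounding the general adversary bound from above, and we make no claim about their running time.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the tools we use. Section~\ref{sec:upper} proves the main theorem, and Section~\ref{sec:domain} refines it in terms of the domain size. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:future} lists open questions.

\section{\label{sec:prelim}Preliminaries}

\subsection{Learning Preliminaries}

Logarithms are to base 2, and $N=2^n$. A \emph{concept class} $C$ is a set of functions $c:\{0,1\}^n\to\{0,1\}$, called \emph{concepts}. A class on a smaller finite domain is regarded as a class on $\{0,1\}^n$ by adding inputs on which all concepts vanish. A quantum membership query to $c$ is the unitary $|a,b\rangle\mapsto|a,b\oplus c(a)\rangle$. We let $Q(C)$ be the least number of such queries with which an algorithm can identify every $c\in C$ with probability at least $2/3$.

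\begin{definition}[See \cite{SG,AS}]
The \emph{splitting parameter} of a class $C$ with $|C|\geq2$ is
\[
\gam=\min_{S\subseteq C,\ |S|\geq2}\ \max_{a\in\{0,1\}^n}\ \min_{b\in\{0,1\}}\frac{|\{c\in S: c(a)=b\}|}{|S|}.
\]
For real numbers $2\leq k\leq M$, we call $C$ a \emph{$(k,M)$-class} if $2\leq|C|\leq M$ and $\gam\geq1/k$.
\end{definition}

Since $1/|C|\leq\gam\leq1/2$, every class with at least two concepts is a $(1/\gam,|C|)$-class. Passing to a subclass cannot decrease the splitting parameter, and negating all concepts at one input does not change it. From now on we write
\[
t=\frac{\log M}{\log k},\qquad L=\log\frac{2M}{k},\qquad \lambda=\log\log(2k).
\]
Each of these numbers is at least 1, and
\begin{equation}\label{eq:Lt}
L=1+(t-1)\log k\leq t\log k.
\end{equation}

\subsection{Quantum Query Tools}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. If $z$ is a vector indexed by concepts, then $z_U$ is obtained from $z$ by setting the coordinates outside $U$ to zero.

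\begin{definition}
An \emph{adversary matrix} for $C$ is a real symmetric matrix $\Gamma$ indexed by $C$, with zero diagonal, such that for every input $a$ the submatrix with rows $\{c:c(a)=0\}$ and columns $\{c:c(a)=1\}$ has norm at most $1$. The largest norm of an adversary matrix for $C$ is denoted by $\Adv(C)$.
\end{definition}

This is the general adversary bound of the identity function on $C$. H{\o}yer, Lee and \v{S}palek proved that it bounds query complexity from below, and Lee {\em et al.}~proved the converse for functions with arbitrary output alphabet.

\begin{fact}[See \cite{HLS,LMRSS}]\label{fact:adv}
For every class $C$ with $|C|\geq2$ we have $Q(C)=\Theta(\Adv(C))$, with absolute implied constants.
\end{fact}

One of our lower bounds uses the strong direct product theorem of Lee and Roland. The following is the case $\delta=0.81$ of their Theorem~1.1.

\begin{fact}[See \cite{LR}]\label{fact:sdpt}
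Let $f$ be a possibly partial function that needs $T$ quantum queries to be computed with error at most $1/4$. An algorithm that computes $f$ on $p$ separate inputs, with all $p$ answers correct with worst-case probability at least $0.9^{\,p}$, makes $\Omega(pT)$ queries.
\end{fact}

\section{\label{sec:upper}Exact Learning and the Splitting Parameter}

\subsection{Known Bounds}

A $(k,M)$-class can be learned classically with $O(k\log M)$ queries \cite{BCGKT}, and every class satisfies $Q(C)=\Omega(1/\sqrt{\gam}+\frac{\log|C|}{n})$ \cite{SG}. The quantum upper bounds mentioned in the introduction are as follows.

\begin{theorem}[At\i c{\i} and Servedio \cite{AS}]
Every $(k,M)$-class has $Q(C)=O(\sqrt{k}\log M\log\log(2M))$.
\end{theorem}

\begin{theorem}[Kothari \cite{KOTHARI}]\label{thm:kothari}
Every $(k,M)$-class has $Q(C)=O(t\sqrt{k\log k})$. Moreover, if $2\leq|C|\leq M\leq2^N$ then $Q(C)=O(\Phi(M,N))$, where
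\[
\Phi(M,N)=\sqrt{\frac{N\log M}{\log(2N/\log M)}}.
\]
\end{theorem}

The second bound is stated in \cite{KOTHARI} for $|C|>N$. For $|C|\leq N$ it follows from $Q(C)=O(\sqrt{|C|})$ \cite{AIKMPY,KOTHARI}, because then $|C|/\log|C|=O(N/\log(2N))$.

Arunachalam {\em et al.}~\cite{ACLPW} used the entropy of a distribution on $C$ to save a logarithmic factor in the classical simulation of quantum learners. Arunachalam, Gilani and Mande \cite{AGM} recently showed that this simulation is optimal. They also introduced a fractional relaxation of $\gam$, and proved a quantum lower bound and a randomized upper bound in terms of it. Entropy arguments of this kind need a good query for every distribution on $C$, whereas $\gam$ provides one only for uniform distributions on subsets. Section~\ref{sec:harmonic} shows that the two notions can differ by a factor of order $L$. This is the main obstacle in the proof below.

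\subsection{A New Upper Bound}

Fix a $(k,M)$-class $C$ and an adversary matrix $\Gamma$ with $\|\Gamma\|=\Adv(C)$. After replacing $\Gamma$ by $-\Gamma$ if necessary, there is a real unit vector $v$ with $v^{T}\Gamma v=\|\Gamma\|$. Let $C_v=\{c:v_c\neq0\}$. For $V\subseteq C_v$ define
\[
\mu(V)=\sum_{c\in V}v_c^2,\qquad \En(V)=v_V^{T}\Gamma v_V,\qquad H(V)=\sum_{c\in V}v_c^2\log\frac{\mu(V)}{v_c^2}.
\]
Both $\En$ and $H$ vanish on sets with at most one element. We have $\mu(C_v)=1$, $\En(C_v)=\Adv(C)$ and $H(C_v)\leq\log M$. If $P_1,\dots,P_p$ are nonempty and partition $V$, then the definition of $H$ gives
\begin{equation}\label{eq:chain}
H(V)-\sum_iH(P_i)=\sum_i\mu(P_i)\log\frac{\mu(V)}{\mu(P_i)}.
\end{equation}
In particular $H$ is monotone under inclusion.

We will also use the function $g(x)=(\log x)/\sqrt{x}$. It increases on $[2,e^2]$, decreases afterwards, and has $g(e^2)<2g(2)$. Hence
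\begin{equation}\label{eq:g}
g(x)\geq g(y)/2\qquad\text{whenever }2\leq x\leq y.
\end{equation}

Our plan is to bound $\En(V)$ by induction on $|V|$. We cut $V$ into pieces along a classical decision tree, and then account for the terms of $\En(V)$ that join different pieces.

\begin{definition}\label{def:tree}
Let $V\subseteq C_v$ be nonempty. A \emph{splitting tree} for $V$ is a binary tree whose nodes are subsets of $V$. Its root is $V$ and its leaves are the singletons. A node $U$ with $|U|\geq2$ has children $U^b=\{c\in U:c(a)=b\}$ for $b=0,1$, where the input $a$ is chosen so that both children have at least $|U|/k$ elements.

The edge from $U$ to $U^b$ has \emph{length} $\sqrt{|U^{1-b}|/|U^b|}$. The \emph{depth} $d(U)$ is the total length of the path from the root to $U$. Put
\[
I(U)=\frac{\log(\mu(V)/\mu(U))}{\log k}.
\]
A node is \emph{live} if every node $U$ on its path from the root, itself included, satisfies
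\begin{equation}\label{eq:live}
d(U)\leq16\sqrt{k}\,\big(4+\min\{t,I(U)\}\big).
\end{equation}
\end{definition}

A splitting tree exists because $\gam\geq1/k$. Each edge has length at most $\sqrt{k}$, and the lengths of the two edges leaving a node have product 1. One may think of $d(U)$ as the quantum cost of reaching $U$, and of $I(U)$ as the information gained under $\mu$. A node is live as long as information has kept pace with cost.

In the next two lemmas we fix $V$ and a splitting tree for it.

\begin{lemma}\label{lem:live}
At least half of the leaves are live. If $|V|\leq k$, then all leaves are live.
\end{lemma}

\begin{proof}
Follow the path from the root to a uniformly random leaf. From an internal node $U$ it moves to a child $U'$ with probability $|U'|/|U|$. For this step put
\[
X=\frac{d(U')-d(U)}{\sqrt{k}},\qquad Y=\frac{\log(|U|/|U'|)}{\log k}.
\]
Both lie in $[0,1]$. Let $q\in[1/k,1/2]$ be the fraction of $U$ in its smaller child. Conditioned on $U$, and using (\ref{eq:g}),
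\[
\Ex X=2\sqrt{\frac{q(1-q)}{k}},\qquad
\Ex Y\geq\frac{q\log(1/q)}{\log k}=\frac{\sqrt{q}\,g(1/q)}{\log k}\geq\frac12\sqrt{\frac{q}{k}}\geq\frac{\Ex X}{4}.
\]
Since $(e^{X/16}-1)(1-e^{-Y})\geq0$, we have
\[
e^{X/16-Y}\leq e^{X/16}+e^{-Y}-1\leq1+\frac{X}{8}-\frac{Y}{2},
\]
and so $\Ex\,e^{X/16-Y}\leq1$. Now consider, along the random path, the two nonnegative processes
\[
Z_1(U)=\exp\left(\frac{d(U)}{16\sqrt{k}}-\frac{\log(|V|/|U|)}{\log k}\right),\qquad
Z_2(U)=\frac{\mu(U)}{\mu(V)}\cdot\frac{|V|}{|U|}.
\]
We have just shown that $Z_1$ is a supermartingale, and $Z_2$ is a martingale because $\mu$ is additive. Both start at 1. By the maximal inequality for nonnegative supermartingales, each of them ever reaches 4 with probability at most $1/4$. So for at least half of the leaves, both stay below 4 on the entire path.

Let $U$ be a node on such a path. From $Z_1(U)<4<e^2$ we get
\[
d(U)\leq16\sqrt{k}\left(2+\frac{\log(|V|/|U|)}{\log k}\right).
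\]
The fraction on the right is at most $t$, since $|V|\leq M$. It is also at most $2+I(U)$, since $Z_2(U)<4$ and $\log k\geq1$. Thus (\ref{eq:live}) holds on the entire path, which proves the first claim.

For the second claim, all $x,y\geq1$ satisfy $\sqrt{x+y}+\sqrt{x}\leq3\sqrt{xy}$, and therefore $\sqrt{y/x}\leq3(\sqrt{x+y}-\sqrt{x})$. So the edge from $U$ to $U'$ has length at most $3(\sqrt{|U|}-\sqrt{|U'|})$. Summing along a path, every node has depth at most $3\sqrt{|V|}$. This implies (\ref{eq:live}) when $|V|\leq k$.
\end{proof}

For an integer $r\geq0$, let $V_r$ be the union of the live nodes of depth at least $r\sqrt{k}$. Put
\[
\alpha_r=\sqrt{\mu(V_r)/\mu(V)},\qquad \sigma_s=\alpha_0+\dots+\alpha_{s-1}.
\]
Then $\alpha_0=1$ and $0\leq\alpha_r\leq1$. These numbers control the price of a cut in the tree.

\begin{lemma}\label{lem:cut}
Let $s\geq1$ be an integer, and let $U_1,\dots,U_p$ be disjoint live nodes with union $G$. Suppose that each $U_i$ is a leaf or has depth at least $s\sqrt{k}$, and that all proper ancestors of each $U_i$ have depth less than $s\sqrt{k}$. Then
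\[
\En(V)-\En(V\setminus G)-\sum_{i}\En(U_i)\ \leq\ 4\sqrt{k}\,\sigma_s\sqrt{\mu(G)\mu(V)}.
\]
\end{lemma}

\begin{proof}
Say that a live internal node $U$ is in \emph{stage} $r$ if $r\sqrt{k}\leq d(U)<(r+1)\sqrt{k}$. Let $\Gamma_r$ be the symmetric matrix that agrees with $\Gamma$ on the pairs $c\neq c'$ in $V$ whose lowest common ancestor is in stage $r$, and is zero elsewhere. It is supported on $V_r\times V_r$.

We first show that $\|\Gamma_r\|\leq2\sqrt{k}$. Let $w_U^0$ and $w_U^1$ be the lengths of the edges leaving $U$. The submatrix of $\Gamma$ on $U^0\times U^1$ has norm at most 1, and $w_U^0w_U^1=1$. So for any real vector $z$, with sums over the nodes $U$ in stage $r$,
\[
|z^{T}\Gamma_rz|\leq\sum_U2\|z_{U^0}\|\,\|z_{U^1}\|\leq\sum_U\big(w_U^0\|z_{U^0}\|^2+w_U^1\|z_{U^1}\|^2\big).
\]
On the right, the coefficient of $z_c^2$ is the total length of those edges on the path to $c$ that leave a node in stage $r$. All of these edges lie between depth $r\sqrt{k}$ and depth $(r+2)\sqrt{k}$. So the coefficient is at most $2\sqrt{k}$, which gives the norm bound.

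Now let $\Gamma'=\sum_{r<s}\Gamma_r$ and $c\in U_i$. If $c'\in V\setminus U_i$, then the lowest common ancestor of $c$ and $c'$ is a proper ancestor of $U_i$. It is live and has depth less than $s\sqrt{k}$, so $\Gamma'[c,c']=\Gamma[c,c']$. If $c'\in U_i$, then either $c'=c$ or the lowest common ancestor has depth at least $s\sqrt{k}$, so $\Gamma'[c,c']=0$.

It follows that the left side in the lemma equals $v_G^{T}\Gamma'z$, where $z=v_G+2v_{V\setminus G}$. Finally,
\[
v_G^{T}\Gamma'z=\sum_{r<s}v_G^{T}\Gamma_rz_{V_r}\leq\sum_{r<s}\sqrt{\mu(G)}\cdot2\sqrt{k}\cdot2\sqrt{\mu(V_r)}=4\sqrt{k}\,\sigma_s\sqrt{\mu(G)\mu(V)}.
\]
\end{proof}

The induction has two cases. If some $\alpha_s$ is large, we cut at depth $s\sqrt{k}$, and the drop in entropy pays for the cut. If every $\alpha_s$ is small, then $\sigma_s$ grows slowly. In that case it is cheap to remove all live leaves, and doing so halves $|V|$.

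\begin{theorem}\label{thm:main}
For every $(k,M)$-class $C$ and every $0<\eps\leq1$,
\[
Q(C)=O\Big(\sqrt{k}\,\Big(\frac{t}{\eps}+t^{\eps}\sqrt{L}\Big)\Big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Let $m(V)$ be the least positive integer $m$ with $|V|\leq2^{m-1}k$, and put
\[
A=\frac{128\sqrt{k}}{\eps\log k},\qquad B=512\sqrt{k}\,t^{\eps}.
\]
We prove by induction on $|V|$ that every $V\subseteq C_v$ satisfies
\begin{equation}\label{eq:claim}
\En(V)\leq A\,H(V)+B\,\mu(V)\sqrt{m(V)}.
\end{equation}
Since $m(C_v)\leq\lceil L\rceil\leq2L$, the case $V=C_v$ gives $\Adv(C)\leq128\,t\sqrt{k}/\eps+512\,t^{\eps}\sqrt{2kL}$. The theorem then follows from Fact~\ref{fact:adv}.

If $|V|\leq1$ then $\En(V)=0$ and (\ref{eq:claim}) holds. Let $|V|\geq2$, and fix a splitting tree for $V$.

\medskip
\noindent\emph{Case 1: $\alpha_s\geq\eps\sigma_s/s$ for some integer $s\geq128$.}
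Then $\alpha_s>0$, so $V_s$ is nonempty. Let $U_1,\dots,U_p$ be the live nodes of depth at least $s\sqrt{k}$ whose parents have depth less than $s\sqrt{k}$. They partition $V_s$. By Lemma~\ref{lem:cut} and the assumption of this case,
\[
\En(V)-\En(V\setminus V_s)-\sum_i\En(U_i)\leq4\sqrt{k}\,\sigma_s\alpha_s\,\mu(V)\leq\frac{4s\sqrt{k}}{\eps}\,\mu(V_s).
\]
Each $U_i$ is live, so (\ref{eq:live}) gives $I(U_i)\geq s/16-4\geq s/32$. By (\ref{eq:chain}),
\[
H(V)-H(V\setminus V_s)-\sum_iH(U_i)\geq\sum_i\mu(U_i)I(U_i)\log k\geq\frac{s\log k}{32}\,\mu(V_s).
\]
By the choice of $A$, these two inequalities imply
\[
\En(V)-A\,H(V)\leq\sum_P\big(\En(P)-A\,H(P)\big),
\]
where $P$ ranges over $U_1,\dots,U_p$ and $V\setminus V_s$. Each such $P$ is a proper subset of $V$ and has $m(P)\leq m(V)$. By induction the right side is at most $B\mu(V)\sqrt{m(V)}$, as required.

\medskip
\noindent\emph{Case 2: $\alpha_s<\eps\sigma_s/s$ for all integers $s\geq128$.}
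Then $\sigma_{s+1}\leq(1+\eps/s)\sigma_s$ for these $s$, and $\sigma_{128}\leq128$. Hence for all $s\geq128$,
\[
\sigma_s\leq128\exp\Big(\eps\sum_{r=128}^{s-1}\frac1r\Big)\leq128\Big(\frac{s-1}{127}\Big)^{\eps}.
\]
Take $s=\lfloor127t\rfloor+1$, so that $s\geq128$ and $\sigma_s\leq128\,t^{\eps}$. By (\ref{eq:live}), every live node has depth at most $80t\sqrt{k}<s\sqrt{k}$. So Lemma~\ref{lem:cut} applies to the family of all live leaves. If $G$ is their union and $V'=V\setminus G$, it gives
\[
\En(V)\leq\En(V')+B\sqrt{\mu(G)\mu(V)}.
\]
If $V'$ is empty, this proves (\ref{eq:claim}). Otherwise Lemma~\ref{lem:live} shows that $|V|>k$ and $|V'|\leq|V|/2$. Thus $m=m(V)$ is at least 2, and $m(V')\leq m-1$. We apply the induction hypothesis to $V'$ and use $H(V')\leq H(V)$ and $\mu(V')\leq\mu(V)$ to get
\[
\En(V)\leq A\,H(V)+B\sqrt{\mu(V)}\,\Big(\sqrt{m-1}\sqrt{\mu(V')}+\sqrt{\mu(G)}\Big).
\]
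By the Cauchy--Schwarz inequality, the expression in parentheses is at most $\sqrt{m}\sqrt{\mu(V')+\mu(G)}=\sqrt{m\,\mu(V)}$. This proves (\ref{eq:claim}).
\end{proof}

It remains to choose $\eps$.

\begin{corollary}\label{cor:main}
Let $C$ be a $(k,M)$-class.
\begin{enumerate}
\item[(i)] If $0<\eta\leq1$ and $\log M\geq(\log k)^{2+\eta}$, then $Q(C)=O(t\sqrt{k}/\eta)$.
\item[(ii)] In all cases, $Q(C)=O(\sqrt{k}\,(\lambda t+\sqrt{L}))$.
\item[(iii)] If $K\geq1$ and $L\leq K(\log k/\lambda)^2$, then $Q(C)=O(\sqrt{KkL})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The assumption says that $\log k\leq t^{1/(1+\eta)}$. By (\ref{eq:Lt}), $L\leq t^{2-\eta/(1+\eta)}\leq t^{2-\eta/2}$. For $\eps=\eta/4$ we therefore have $t^{\eps}\sqrt{L}\leq t$.

(ii) If $\log M\geq(\log k)^3$, use (i). Otherwise $t<(\log k)^2$, so $\log(2t)\leq3\lambda$. Take $\eps=1/\log(2t)$, for which $t^{\eps}\leq2$.

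(iii) If $t\leq2$, take $\eps=1$. Otherwise (\ref{eq:Lt}) gives $t\leq2L/\log k\leq2\sqrt{KL}/\lambda$, and we use (ii).
\end{proof}

\subsection{Discussion}

By (\ref{eq:Lt}), the ratio of the bound in Corollary~\ref{cor:main}(ii) to Kothari's bound $t\sqrt{k\log k}$ is $O(\lambda/\sqrt{\log k}+1/\sqrt{t})$. This ratio is always bounded, and it tends to zero when $k$ and $t$ both grow.

Several ingredients of the proof are known. The splitting tree is the classical greedy learner \cite{BCGKT,HEGEDUS}, which also underlies the algorithm of \cite{KOTHARI}. Reciprocal weights on the two answers to a query are used to solve the dual adversary program in \cite{KOTHARI,BT,CMP}, and weighted trees are combined with a prior on the input in \cite{ACKKY}. The estimate of $\|\Gamma_r\|$ in Lemma~\ref{lem:cut} is a primal form of this technique. The second claim of Lemma~\ref{lem:live} corresponds to the known bound of the square root of the tree size \cite{CMP}. Entropy as a measure of progress comes from \cite{ACLPW}, and the division into stages follows Ambainis's variable-time search \cite{AMBAINIS}. Kimmel \cite{KIMMEL} earlier proved that algorithms exist by bounding the adversary bound from above, using a different method.

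The new steps are the stopping rule (\ref{eq:live}) and the case distinction built on it. Together they let a tree designed for the uniform distribution work against an arbitrary distribution $\mu$.

\section{\label{sec:domain}The Role of the Domain Size}

We now show that a distribution with no good query must be concentrated on few concepts, unless $N$ is very large. Throughout this section $C$ is a $(k,M)$-class over $\{0,1\}^n$, and
\[
b=\Big\lceil\log\Big(4+\frac Nk\Big)\Big\rceil,\qquad M_0=32kb,\qquad
\ell=\log\min\Big\{\frac{2M}{k},\ \log\Big(4+\frac Nk\Big)\Big\}.
\]
Note that $1\leq\ell\leq L$.

\begin{lemma}\label{lem:sample}
For every probability distribution $\nu$ on $C$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For some input $a$, both values of $c(a)$ have probability at least $1/(192k)$ under $\nu$.
\item[(b)] Some $W\subseteq C$ with $|W|\leq M_0$ has $\nu(W)\geq15/16$.
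\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that both fail. After negating all concepts at suitable inputs, we have $\nu(\{c:c(a)=1\})<1/(192k)$ for every $a$. The set $W=\{c:\nu(c)>1/M_0\}$ has at most $M_0$ elements, so $\nu(C\setminus W)>1/16$.

Form a random set $S$ by including each $c\notin W$ independently with probability $M_0\nu(c)$. Then $\Ex|S|>2kb$. The count $X_a=|\{c\in S:c(a)=1\}|$ is a sum of independent indicators with $\Ex X_a\leq b/6$. Hence
\[
\Ex\binom{X_a}{b}\leq\frac{(b/6)^b}{b!}\leq\Big(\frac e6\Big)^b\leq2^{-b}\leq\frac kN.
\]
For each $a$ with $X_a\geq b$, delete from $S$ the concepts with $c(a)=1$. Every integer $x\geq b$ satisfies $x\leq b\binom{x}{b}$, so the expected number of deleted concepts is at most $N\cdot b\cdot k/N=kb$.

Some outcome therefore leaves a set of more than $kb$ concepts in which fewer than $b$ take the value 1 at any given input. This contradicts $\gam\geq1/k$.
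\end{proof}

\begin{lemma}\label{lem:reduce}
Let $D$ be the maximum of $\Adv(W)$ over all nonempty $W\subseteq C$ with $|W|\leq M_0$. Then $\Adv(C)\leq112\,t\sqrt{k}+2D$.
\end{lemma}

\begin{proof}
Let $\Gamma,v,\mu,\En$ and $H$ be as in Section~\ref{sec:upper}. Put $A'=4/g(192k)\leq56\sqrt{k}/\log k$. We show by induction on $|V|$ that every $V\subseteq C_v$ satisfies
\begin{equation}\label{eq:claim2}
\En(V)\leq A'H(V)+\big(D+\tfrac12\|\Gamma\|\big)\mu(V).
\end{equation}
For $V=C_v$ this gives $\|\Gamma\|\leq56\,t\sqrt{k}+D+\frac12\|\Gamma\|$, which proves the lemma. The case $|V|\leq1$ is trivial. For $|V|\geq2$, apply Lemma~\ref{lem:sample} to $\mu$ conditioned on $V$.

If (a) holds, split $V$ into $V^0$ and $V^1$ according to the value at $a$. Let $q\in[1/(192k),1/2]$ be the smaller of their conditional probabilities. Then
\[
\En(V)-\En(V^0)-\En(V^1)=2v_{V^0}^{T}\Gamma v_{V^1}\leq2\sqrt{q}\,\mu(V).
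\]
By (\ref{eq:chain}) and (\ref{eq:g}),
\[
H(V)-H(V^0)-H(V^1)\geq\sqrt{q}\,g(1/q)\,\mu(V)\geq\frac{2\sqrt{q}\,\mu(V)}{A'}.
\]
So (\ref{eq:claim2}) follows from the induction hypothesis for $V^0$ and $V^1$.

If (b) holds, we may take $W\subseteq V$. The restriction of $\Gamma$ to $W$ is an adversary matrix for $W$, and $\|v_{V\setminus W}\|\leq\frac14\sqrt{\mu(V)}$. Therefore
\[
\En(V)=\En(W)+v_{V\setminus W}^{T}\Gamma(v_V+v_W)\leq D\mu(V)+\tfrac12\|\Gamma\|\,\mu(V),
\]
which again gives (\ref{eq:claim2}).
\end{proof}

\begin{theorem}\label{thm:domain}
If $M\geq n^{\log n}$, then every $(k,M)$-class over $\{0,1\}^n$ has $Q(C)=O(\sqrt{k}\,(t+\sqrt{\ell}))$.
\end{theorem}

\begin{proof}
If $\log M\geq(\log k)^3$, use Corollary~\ref{cor:main}(i). Otherwise $(\log n)^2\leq\log M<(\log k)^3$, and so
\[
\ell\leq\log(n+2)=O\big((\log k)^{3/2}\big)=O\big((\log k/\lambda)^2\big).
\]
Every $W\subseteq C$ with $2\leq|W|\leq M_0$ is a $(k,M_1)$-class, where $M_1=\min\{M,M_0\}$. We have $\log(2M_1/k)\leq7+\ell\leq8\ell$. Thus Corollary~\ref{cor:main}(iii) applies to $W$ with an absolute constant $K$, and gives $Q(W)=O(\sqrt{k\ell})$. The theorem follows from Lemma~\ref{lem:reduce} and Fact~\ref{fact:adv}.
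\end{proof}

\section{\label{sec:lower}Lower Bounds}

\subsection{A Class of Many Search Problems}

The natural source of the term $t\sqrt{k}$ is a product of $t$ search problems of size $k$. However, this product has splitting parameter at most $1/t$, which is too small when $t>k$. We avoid this by restricting it to an error-correcting code.

\begin{lemma}\label{lem:code}
There is an integer $k_0\geq4$ such that for all integers $q\geq k_0$ and $p\geq1$, some $(q,q^p)$-class $C$ on $pq$ inputs has $Q(C)=\Omega(p\sqrt{q})$.
\end{lemma}

\begin{proof}
Let $Z\subseteq\mathbb{Z}_q^p$ be a maximal set of words whose pairwise Hamming distances exceed $2p/q$. The balls of radius $2p/q$ around these words cover $\mathbb{Z}_q^p$. If $k_0$ is large enough, each ball has size at most
\[
\sum_{j\leq2p/q}\binom pjq^j\leq q^{4p/q}\sum_{j=0}^p\binom pjq^{-j}=\big(q^{4/q}(1+1/q)\big)^p\leq0.95^{-p}.
\]
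Hence $|Z|\geq(0.95q)^p$. For $z\in\mathbb{Z}_q^p$, let $c_z$ be the concept on $\{1,\dots,p\}\times\mathbb{Z}_q$ with $c_z(i,j)=1$ exactly when $z_i=j$. Let $C=\{c_z:z\in Z\}$.

To bound $\gam$, take $S\subseteq Z$ with $|S|\geq2$. Let $y_i$ be a most frequent symbol of $S$ in position $i$. For distinct $z,z'\in S$, the distances from $z$ and $z'$ to the word $y$ add up to more than $2p/q$. So the average distance from $S$ to $y$ exceeds $p/q$. In some position $i$, then, more than a $1/q$ fraction of $S$ differs from $y_i$. By the choice of $y_i$, at least a $1/q$ fraction agrees with it. The input $(i,y_i)$ thus splits $S$ as required, and $\gam\geq1/q$.

By repetition, $O(Q(C))$ queries suffice to learn $C$ with success probability $0.95$. Suppose we have an oracle for $c_z$, where $z\in\mathbb{Z}_q^p$ is arbitrary. Choose $u\in\mathbb{Z}_q^p$ uniformly, run the learner on $c_{z+u}(i,j)=c_z(i,j-u_i)$, and subtract $u$ from its answer. Since $z+u\in Z$ with probability at least $0.95^p$, we recover $z$ with probability at least $0.95^{p+1}\geq0.9^p$.

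This solves $p$ instances of finding the unique marked item among $q$. One instance needs $\Omega(\sqrt{q})$ queries \cite{BBBV}, so Fact~\ref{fact:sdpt} gives $Q(C)=\Omega(p\sqrt{q})$.
\end{proof}

\subsection{\label{sec:harmonic}A Class with Harmonic Weights}

In the next class every subset can be split well, but one particular distribution cannot.

\begin{lemma}\label{lem:harmonic}
For all integers $q\geq2$ and $h\geq1$ there is a class $C$ of $qh$ concepts on at most $q2^h$ inputs with $\gam\geq1/(2q)$ and $Q(C)=\Omega(\sqrt{q\log(h+1)})$.
\end{lemma}

\begin{proof}
The concepts are indexed by pairs $(i,j)$ with $1\leq i\leq q$ and $1\leq j\leq h$. The concept $c=(i,j)$ has weight $w_c=1/j$. The inputs are the pairs $(i,J)$ with $1\leq i\leq q$, $J\subseteq\{1,\dots,h\}$ and $\sum_{j\in J}1/j\leq1$. Concept $(i,j)$ takes the value 1 at $(i',J)$ exactly when $i=i'$ and $j\in J$. Every singleton $J$ is allowed, so the concepts are distinct.

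Let $S\subseteq C$ with $|S|\geq2$. Some $i$ is the first coordinate of $s\geq|S|/q$ members of $S$. Let $J$ consist of the $\lceil s/2\rceil$ largest second coordinates of these members. Each element of $J$ is at least $\lfloor s/2\rfloor+1\geq|J|$, so $(i,J)$ is an input. At this input, $\lceil s/2\rceil\geq|S|/(2q)$ members of $S$ take the value 1, and at least $\lfloor|S|/2\rfloor\geq|S|/3$ take the value 0. Hence $\gam\geq1/(2q)$.

The total weight $w$ is at least $\max\{2,\,q\ln(h+1)\}$. We use the adversary matrix associated with a distribution in \cite{ACLPW}: set $\Gamma[c,c']=\sqrt{w_cw_{c'}/w}$ for $c\neq c'$, with zero diagonal. At each input, the concepts of value 1 have total weight at most 1. The corresponding submatrix has rank at most one and norm at most $\sqrt{1\cdot w/w}=1$, so $\Gamma$ is an adversary matrix. The unit vector with entries $u_c=\sqrt{w_c/w}$ satisfies
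\[
u^{T}\Gamma u=\frac{w^2-\sum_cw_c^2}{w^{3/2}}\geq\frac{w-1}{\sqrt{w}}\geq\frac{\sqrt{w}}{2}.
\]
Fact~\ref{fact:adv} completes the proof.
\end{proof}

For $k\geq4$, taking $q=\lfloor k/2\rfloor$ and $h=\lfloor2M/k\rfloor$ gives a $(k,M)$-class. Under the distribution $w_c/w$, every concept and every event $c(a)=1$ has probability $O(1/(kL))$. This is the gap between uniform and general distributions mentioned in Section~\ref{sec:upper}.

\subsection{The Worst-Case Query Complexity}

Let $F(k,M)$ be the maximum of $Q(C)$ over all $(k,M)$-classes. Let $F(k,M,N)$ be the maximum over those with domain $\{0,1\}^n$.

\begin{theorem}\label{thm:two}
For $k_0\leq k\leq M$ we have
\[
F(k,M)=\Omega\big(\sqrt{k}\,(t+\sqrt{L})\big)\qquad\text{and}\qquad F(k,M)=O\big(\sqrt{k}\,(\lambda t+\sqrt{L})\big).
\]
If $L=O((\log k/\lambda)^2)$, or if $\log M\geq(\log k)^{2+\eta}$ for a fixed $\eta>0$, then $F(k,M)=\Theta(\sqrt{k}\,(t+\sqrt{L}))$.
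\end{theorem}

\begin{proof}
Lemma~\ref{lem:code} with $q=\lfloor k\rfloor$ and $p=\lfloor t\rfloor$ gives $F(k,M)=\Omega(t\sqrt{k})$. Lemma~\ref{lem:harmonic} with $q=\lfloor k/2\rfloor$ and $h=\lfloor2M/k\rfloor$ gives $F(k,M)=\Omega(\sqrt{kL})$. The upper bounds are those of Corollary~\ref{cor:main}.
\end{proof}

\begin{theorem}\label{thm:three}
Let $k_0\leq k\leq\min\{M,N\}$ and $n^{\log n}\leq M\leq2^N$. With $\ell$ as in Section~\ref{sec:domain} and $\Phi$ as in Theorem~\ref{thm:kothari},
\[
F(k,M,N)=\Theta\Big(\min\big\{\sqrt{k}\,(t+\sqrt{\ell}),\ \Phi(M,N)\big\}\Big).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:domain} and~\ref{thm:kothari}. For the lower bound it is enough to show that $F(k,M,N)$ is both $\Omega(\sqrt{k\ell})$ and $\Omega(\min\{t\sqrt{k},\Phi(M,N)\})$.

For the first, apply Lemma~\ref{lem:harmonic} with $q=\lfloor k/2\rfloor$ and $h=\lfloor\min\{2M/k,\log(2N/k)\}\rfloor\geq1$. Then $qh\leq M$ and $q2^h\leq N$. Since $\log(4+N/k)\leq3\log(2N/k)$, we have $\ell\leq\log(3(h+1))\leq3\log(h+1)$. So this class needs $\Omega(\sqrt{k\ell})$ queries.

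For the second, suppose first that $N\geq kt$. Lemma~\ref{lem:code} with $q=\lfloor k\rfloor$ and $p=\lfloor t\rfloor$ uses at most $N$ inputs and gives $\Omega(t\sqrt{k})$.

Now suppose that $N<kt$. Then $x=N/\log M$ satisfies $1\leq x<k/\log k$, and hence $x\log(2x)\leq k$. Put
\[
q=\max\{k_0,\lfloor x\log(2x)\rfloor\},\qquad p=\Big\lfloor\min\Big\{\frac Nq,\ \frac{\log M}{\log q}\Big\}\Big\rfloor.
\]
We have $q\leq k\leq\min\{M,N\}$, so $p\geq1$, and Lemma~\ref{lem:code} yields a $(k,M)$-class on at most $N$ inputs. Since $q=\Theta(x\log(2x))$, both entries of the minimum are $\Theta(\log M/\log(2x))$. Therefore
\[
p\sqrt{q}=\Theta\Big(\log M\sqrt{\frac{x}{\log(2x)}}\Big)=\Theta(\Phi(M,N)),
\]
which completes the proof.
\end{proof}

\section{\label{sec:future}Future Work}

We do not know whether $F(k,M)=O(\sqrt{k}\,(t+\sqrt{L}))$ also holds when $\log M$ is close to $(\log k)^2$. By Theorem~\ref{thm:domain}, a counterexample must have fewer than $n^{\log n}$ concepts. The loss in our proof comes from summing over stages in Lemma~\ref{lem:cut}. Variable-time search with unknown times has a similar loss, which is known to be necessary \cite{AKV}, so the answer may be negative.

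It would also be useful to have an explicit learner, built from Grover search in the manner of \cite{AS}, that attains the bound of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{AMBAINIS} A. Ambainis. Quantum search with variable times. arXiv:quant-ph/0609168.

\bibitem{AIKMPY} A. Ambainis, K. Iwama, A. Kawachi, H. Masuda, R. H. Putra and S. Yamashita. Quantum identification of Boolean oracles. In {\em Proc. STACS}, 2004. arXiv:quant-ph/0403056.

\bibitem{AKV} A. Ambainis, M. Kokainis and J. Vihrovs. Improved algorithm and lower bound for variable time quantum search. arXiv:2302.06749.

\bibitem{ACKKY} N. T. Anderson, J.-U Chung, S. Kimmel, D.-Y. Koh and X. Ye. Improved quantum query complexity on easier inputs. arXiv:2303.00217.

\bibitem{ANGLUIN} D. Angluin. Queries and concept learning. {\em Machine Learning} 2, 1988.

\bibitem{ACLPW} S. Arunachalam, S. Chakraborty, T. Lee, M. Paraashar and R. de Wolf. Two new results about quantum exact learning. {\em Quantum} 5, 2021. arXiv:1810.00481.

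\bibitem{AGM} S. Arunachalam, A. S. Gilani and N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

\bibitem{AS} A. At\i c{\i} and R. A. Servedio. Improved bounds on quantum learning algorithms. {\em Quantum Information Processing} 4, 2005. arXiv:quant-ph/0411140.

\bibitem{BT} S. Beigi and L. Taghavi. Quantum speedup based on classical decision trees. {\em Quantum} 4, 2020. arXiv:1905.13095.

\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. {\em SIAM J. Comput.} 26, 1997.

\bibitem{BCGKT} N. H. Bshouty, R. Cleve, R. Gavald\`a, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. {\em J. Comput. Syst. Sci.} 52, 1996.

\bibitem{CMP} A. Cornelissen, N. S. Mande and S. Patro. Improved quantum query upper bounds based on classical decision trees. arXiv:2203.02968.

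\bibitem{HEGEDUS} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In {\em Proc. COLT}, 1995.

\bibitem{HLS} P. H{\o}yer, T. Lee and R. \v{S}palek. Negative weights make adversaries stronger. In {\em Proc. STOC}, 2007.

\bibitem{HMPPR} M. Hunziker, D. A. Meyer, J. Park, J. Pommersheim and M. Rothstein. The geometry of quantum learning. {\em Quantum Information Processing} 9, 2010.

\bibitem{KIMMEL} S. Kimmel. Quantum adversary (upper) bound. arXiv:1101.0797.

\bibitem{KOTHARI} R. Kothari. An optimal quantum algorithm for the oracle identification problem. In {\em Proc. STACS}, 2014. arXiv:1311.7685.

\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek and M. Szegedy. Quantum query complexity of state conversion. In {\em Proc. FOCS}, 2011.

\bibitem{LR} T. Lee and J. Roland. A strong direct product theorem for quantum query complexity. {\em Computational Complexity} 22, 2013. arXiv:1104.4468.

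\bibitem{SG} R. A. Servedio and S. J. Gortler. Equivalences and separations between quantum and classical learnability. {\em SIAM J. Comput.} 33, 2004.

\end{thebibliography}

\end{document}
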